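\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\Spp}{\mathbb{S}^{n}_{++}}
\newcommand{\Fro}{\mathrm{F}}
\allowdisplaybreaks

\title{Fixed Horizon Linear Quadratic Covariance Steering in Continuous Time with Convex Terminal Cost: Global Convergence at a Sharp Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the continuous-time linear quadratic covariance steering problem with a general convex terminal cost by a matrix recursion. It extends the recursion of Sial and Halder for the Hilbert-Schmidt cost, and its steps remain in closed form for the Bures-Wasserstein cost. From every admissible initial guess, every step multiplies the dual suboptimality by at most $s/(s+4)$, where $s/(s+1)$ is the squared maximal correlation between the optimal initial and terminal states. The factor has no other dependence on the dimension or the terminal cost, and the constant $4$ is best possible. For the Hilbert-Schmidt cost, we show that the previously stated uniqueness of the fixed point and almost everywhere convergence to it can both fail, and we find the exact threshold on the desired covariance for each. A single projection repairs the recursion, which then converges to the global optimum from every symmetric initial guess, with an explicit error bound that is uniform in the guess.
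\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the linear quadratic (LQ) covariance steering problem
\begin{subequations}\label{OCP}
\begin{align}
&\inf_{u\in\mathcal U}\ \mathcal J(u):=\phi(\Sigma_1)+\mathbb E\!\int_{t_0}^{t_1}\!\!\big(\|u_t\|^2+x_t^\top Q_tx_t\big)\dd t\label{objective}\\
&\text{subject to}\nonumber\\
&\dd x_t=(A_tx_t+B_tu_t)\,\dd t+B_t\,\dd w_t,\quad x_0\sim\mathcal N(0,\Sigma_0),
\end{align}
\end{subequations}
on a given horizon $[t_0,t_1]$. Here $x_t\in\mathbb R^n$, the process $w_t\in\mathbb R^m$ is a standard Wiener process independent of $x_0$, and $\mathcal U$ consists of all progressively measurable inputs with $\mathbb E\int\|u_t\|^2\dd t<\infty$. On functions of time, the subscripts $0$ and $1$ stand for $t_0$ and $t_1$. The matrix $\Sigma_1$ is the covariance of $x_1$.

The terminal cost $\phi$ usually compares $\Sigma_1$ with a desired covariance $\Sigma_d$. Our main examples are the Hilbert-Schmidt and the Bures-Wasserstein costs
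\begin{align}
\phi_{\rm HS}(\Sigma)&:=\tfrac12\|\Sigma-\Sigma_d\|_\Fro^2,\label{HS}\\
\phi_{\rm BW}(\Sigma)&:=\tfrac12\tr\!\Big(\Sigma+\Sigma_d-2\big(\Sigma_d^{\frac12}\Sigma\Sigma_d^{\frac12}\big)^{\frac12}\Big),\label{BW}
\end{align}
with $\phi_{\rm BW}(\Sigma):=\infty$ unless $\Sigma\succeq0$. A third example is the upper bound $\phi_{\rm UB}(\Sigma)$, equal to $0$ if $\Sigma\preceq\Sigma_d$ and to $\infty$ otherwise.

The standing assumptions are as follows.
\begin{itemize}
\item[\textbf{A1.}] $A_t,B_t$ are continuous, and the controllability Gramian of every subinterval of positive length is positive definite.
\item[\textbf{A2.}] $Q_t\succeq0$ is continuous.
\item[\textbf{A3.}] $\Sigma_0,\Sigma_d\succ0$.
\item[\textbf{A4.}] $\phi$ is a convex, lower semicontinuous function from the symmetric matrices to $[0,\infty]$, and is finite at some positive definite matrix.
\end{itemize}
All three examples satisfy \textbf{A4}. For \eqref{BW} this follows from the concavity of $M\mapsto\tr M^{1/2}$.

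\subsubsection*{Motivation}
For $\phi_{\rm HS}$, Sial and Halder \cite{SH} introduced a recursion $P_0\mapsto F(P_0)$ for the initial value of the optimal Riccati solution. It is attractive because a step needs only two linear fractional transforms (LFTs) and a matrix square root. Their main result \cite[Thm.~4]{SH} states that $F$ has exactly one symmetric fixed point, and that almost every initial guess converges to it. No rate is given, and they ask whether a similar algorithm exists for other terminal costs, in particular \eqref{BW}.

That statement needs a correction. For $\dd x_t=u_t\dd t+\dd w_t$ on $[0,1]$ with $Q_t=0$, $\Sigma_0=30$ and $\Sigma_d=7$, the map $F$ has the three fixed points $1/2$, $6/5$ and $4/3$. The second attracts a whole interval, and its Riccati solution blows up at $t=5/6$ (Sec.~\ref{sec:single}). The proof in \cite{SH} breaks down where it deduces uniqueness of the fixed point from bijectivity of $F$. We therefore ask when the recursion finds the optimum, how to make it always do so, how fast it is, and for which terminal costs it works.

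\subsubsection*{Related works}
When $\Sigma_1$ is prescribed, Chen, Georgiou and Pavon \cite{CGP1,CGP3} solve the steering problem in closed form. They also observe that the boundary conditions have a further solution with finite escape time. For the cost \eqref{BW}, Halder and Wendel \cite{HW} derive optimality conditions and solve them by shooting. The discrete-time counterpart is a semidefinite program \cite{BB}.

The recursion in \cite{SH} is a relative of the Sinkhorn algorithm. Between two prescribed Gaussians, that algorithm is a Riccati difference equation. Its convergence is proved by Janati et al.\ \cite{Janati}, and sharp exponential rates by Akyildiz, Del Moral and M\'iguez \cite{ADM}. A terminal cost in general destroys this Riccati structure. Replacing a marginal constraint by a relative entropy proximal step is the idea behind the scaling algorithms of \cite{CPSV}, and our terminal update is a covariance version of it. Bounding the dual suboptimality by the progress of one step is also a known strategy; see \cite{CDV} for Sinkhorn with prescribed marginals.

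Schr\"odinger bridges with a relative entropy penalty are treated through Hilbert's metric, on finite or compact spaces, in \cite{CGPT,GZZ}. The limit of large penalties is analyzed in \cite{MTX}, and linearly convergent methods for a transport penalty with discrete marginals are given in \cite{JXZ}. We know of no earlier convergence rate for a recursion solving \eqref{OCP} with either \eqref{HS} or \eqref{BW}.

\subsubsection*{Contributions}
\begin{itemize}
\item We extend the recursion of \cite{SH} to every cost satisfying \textbf{A4}, and show that its limit gives the unique optimal control in $\mathcal U$. The step for $\phi_{\rm BW}$ is explicit, which answers the question in \cite{SH} for that cost.
\item We prove that each step contracts the dual suboptimality by the factor $s/(s+4)$, and asymptotically by $(s/(s+1))^4$. The constant $4$ in the first factor and the whole second factor are optimal. For $\phi_{\rm HS}$, one projection gives a unique fixed point and uniform linear convergence from \emph{every} symmetric matrix (Theorem~\ref{thm:main}).
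\item We show that every infinite orbit of the unmodified recursion of \cite{SH} converges. We then find the exact conditions on $\Sigma_d$ under which its fixed point is unique for all $\Sigma_0$, and under which almost every orbit converges to the optimum for almost all $\Sigma_0$ (Theorem~\ref{thm:raw}).
\end{itemize}

\subsubsection*{Notational preliminaries}
We write $\Sn$ for the real symmetric matrices, $\Spp$ for the positive definite ones, and $\langle M,N\rangle:=\tr(M^\top N)$. The Frobenius norm is $\|\cdot\|_\Fro$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $M\in\Sn$, the matrix $M_+$ is its positive semidefinite part, $\nu(M)$ is its number of negative eigenvalues, and $M\otimes M$ is the operator $E\mapsto MEM$ on $\Sn$. The convex conjugate and the subdifferential of $\phi$ are $\phi^*$ and $\partial\phi$. If $M$ is a product of two positive definite matrices, its eigenvalues $\mu_i$ are positive, and we set
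\[
\ell(M):=\tr M-n-\log\det M=\sum_i(\mu_i-1-\log\mu_i)\ge0.
\]

\subsubsection*{Organization}
Sec.~\ref{sec:opt} reduces \eqref{OCP} to a convex problem in one matrix. Sec.~\ref{sec:maps} builds the mappings that make up the recursion, and Sec.~\ref{sec:alg} proves the convergence theorems. Examples and conclusions follow in Secs.~\ref{sec:ex} and \ref{sec:end}. Three auxiliary lemmas are proved in the Appendix.

\section{Conditions for Optimality}\label{sec:opt}
Let $\Phi$, with $n\times n$ blocks $\Phi_{ij}$, be the transition matrix from $t_0$ to $t_1$ of the Hamiltonian system
\begin{equation}\label{Ham}
\dot x=A_tx-B_tB_t^\top z,\qquad \dot z=-Q_tx-A_t^\top z.
\end{equation}
\begin{lemma}[{\cite[Lemma 3]{CGP3}}]\label{lem:STM}
Under \textbf{A1}-\textbf{A2}, the matrix $\Phi$ is symplectic and $\Phi_{12}$ is invertible.
\end{lemma}
We may thus define
\begin{equation}\label{data}
\begin{aligned}
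C&:=-\Phi_{12}^{-1},& S&:=C^\top\Sigma_0C\succ0,\\
\Gamma_0&:=-\Phi_{12}^{-1}\Phi_{11},& \Gamma_1&:=-\Phi_{22}\Phi_{12}^{-1}.
\end{aligned}
\end{equation}
Symplecticity implies that $\Gamma_0,\Gamma_1\in\Sn$, that the first block row of $\Phi^{-1}$ is $[\Phi_{22}^\top,\,-\Phi_{12}^\top]$, and that
\begin{equation}\label{symp}
\Phi_{21}+\Gamma_1\Phi_{11}=\Phi_{21}+\Phi_{22}\Gamma_0=C^\top.
\end{equation}

The candidate controls are $u_t=-B_t^\top P_tx_t$, where
\begin{equation}\label{Ric}
-\dot P_t=A_t^\top P_t+P_tA_t-P_tB_tB_t^\top P_t+Q_t.
\end{equation}
We first record which boundary values give a solution on the whole horizon. Criteria of this kind are known, see e.g.\ \cite{LT}, and we prove the form needed here.

\begin{proposition}\label{prop:Ric}
We have $\Gamma_1\succ0$. The solution of \eqref{Ric} with terminal value $P_1\in\Sn$ exists on $[t_0,t_1]$ if and only if $Y:=P_1+\Gamma_1\succ0$. In that case
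\begin{equation}\label{P0Y}
P_0=\Gamma_0-CY^{-1}C^\top,
\end{equation}
and the control $u^Y_t:=-B_t^\top P_tx_t$ has terminal covariance
\begin{equation}\label{SigY}
\Sigma(Y):=Y^{-1}+Y^{-1}SY^{-1}.
\end{equation}
Consequently, the solution with initial value $P_0\in\Sn$ exists on $[t_0,t_1]$ if and only if $P_0\prec\Gamma_0$.
\end{proposition}
\begin{proof}
Along \eqref{Ham}, with $u=-B_t^\top z$, we have $\frac{\dd}{\dd t}x^\top z=-\|u\|^2-x^\top Q_tx$. The solution with $x_0=0$ and $x_1=y$ has $z_1=-\Gamma_1y$, so its running cost is $y^\top\Gamma_1y$. This is the least cost of steering $\dot x=A_tx+B_tu$ from $0$ to $y$. Indeed, a variation $(\tilde x,\tilde u)$ with zero endpoints contributes the cross term $\int(u^\top\tilde u+x^\top Q_t\tilde x)\dd t=-[z^\top\tilde x]_{t_0}^{t_1}=0$. Zero cost forces $u=0$ and $y=0$, so $\Gamma_1\succ0$.

Let $(X_t,\Lambda_t)$ be the matrix solution of \eqref{Ham} with terminal value $(I,P_1)$. Suppose $Y\succ0$. If $X_\tau y=0$ with $y\neq0$, then resting at the origin until $\tau$ and following $X_ty$ afterwards reaches $y$ at cost $-y^\top P_1y<y^\top\Gamma_1y$. This is impossible. So $X_t$ is invertible throughout, and $P_t=\Lambda_tX_t^{-1}$ solves \eqref{Ric}.

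Conversely, suppose $P_t$ exists on $[t_0,t_1]$, and put $\hat A_t:=A_t-B_tB_t^\top P_t$. Then $\Lambda_t=P_tX_t$ and $\dot X_t=\hat A_tX_t$. Take the solution of \eqref{Ham} from $0$ to $y$ and let $r:=z-P_tx$. It satisfies $\dot r=-\hat A_t^\top r$, $r_1=-Yy$ and $\dot x=\hat A_tx-B_tB_t^\top r$. Hence
\[
y=GYy,\qquad G:=\int_{t_0}^{t_1}X_t^{-1}B_tB_t^\top X_t^{-\top}\dd t\succeq0.
\]
As $y$ is arbitrary, $Y=G^{-1}\succ0$.

Finally, $X_0=\Phi_{22}^\top-\Phi_{12}^\top P_1=C^{-\top}Y$, and $I=\Phi_{11}X_0+\Phi_{12}\Lambda_0$ gives $\Lambda_0=\Gamma_0X_0-C$. This proves \eqref{P0Y}. The terminal covariance is $G+X_0^{-1}\Sigma_0X_0^{-\top}$, which is \eqref{SigY}.
\end{proof}

For $Y\succ0$, define
\begin{gather*}
f(Y):=\langle S,Y^{-1}\rangle-\log\det Y,\qquad h(Y):=\phi^*(Y-\Gamma_1),\\
g:=f+h,\qquad \mathcal D:=\{Y\succ0\mid h(Y)<\infty\}.
\end{gather*}
The function $f$ is strictly convex and $\nabla f(Y)=-\Sigma(Y)$. Since $\phi^*(0)=-\inf\phi$ is finite, $\Gamma_1\in\mathcal D$. Up to a constant, $-g$ is the dual objective of \eqref{OCP}, as the next result shows.

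\begin{proposition}\label{prop:dual}
The function $g$ has a unique minimizer $Y_\star$ on $\Spp$, characterized by
\begin{equation}\label{trans}
\Sigma(Y_\star)\in\partial h(Y_\star).
\end{equation}
The control $u^{Y_\star}$ is the unique minimizer of $\mathcal J$ over $\mathcal U$. Write $\mathcal J_\star$ for the optimal cost and $\Delta(Y):=g(Y)-g(Y_\star)$. For $Y=P_1+\Gamma_1\in\mathcal D$, we have $\Delta(Y)\ge\ell(Y_\star^{-1}Y)$ and
\begin{multline}\label{gap}
\big(\mathcal J(u^Y)-\mathcal J_\star\big)+\Delta(Y)\\
=\phi(\Sigma(Y))+\phi^*(P_1)-\langle P_1,\Sigma(Y)\rangle.
\end{multline}
\end{proposition}
\begin{proof}
Choose $M\succ0$ with $\phi(M)<\infty$. Then $g(Y)\ge\langle M,Y\rangle-\log\det Y-\text{const}$. So the lower semicontinuous, strictly convex function $g$ has compact sublevel sets in $\Spp$, and hence a unique minimizer. Its optimality condition is \eqref{trans}. By \eqref{trans} and the convexity of $\langle S,Y^{-1}\rangle$,
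\[
\Delta(Y)\ge f(Y)-f(Y_\star)+\langle\Sigma(Y_\star),Y-Y_\star\rangle\ge\ell(Y_\star^{-1}Y).
\]

Let $L(u)$ be the expected running cost in \eqref{objective}. For $Y\succ0$ and $u\in\mathcal U$, It\^o's formula gives
\begin{equation}\label{square}
L(u)+\mathbb E\,x_1^\top P_1x_1=v(Y)+\mathbb E\!\int\!\|u_t+B_t^\top P_tx_t\|^2\dd t,
\end{equation}
where $v(Y):=\langle P_0,\Sigma_0\rangle+\int\tr(B_t^\top P_tB_t)\dd t$ is smooth. Inserting $u^Y$ in the identity \eqref{square} for another $U\succ0$ yields $v(U)\le v(Y)+\langle\Sigma(Y),U-Y\rangle$. Thus $\nabla v=-\nabla f$, and $v+f$ is a constant $\bar v$. It follows that the right side of \eqref{gap} equals $\mathcal J(u^Y)+g(Y)-\bar v$. By \eqref{trans} it vanishes at $Y_\star$. This gives $\mathcal J(u^{Y_\star})=v(Y_\star)-h(Y_\star)$, and it gives \eqref{gap} once $u^{Y_\star}$ is known to be optimal.

Split any $u\in\mathcal U$ as $\bar u+\tilde u$ with $\bar u:=\mathbb Eu$. The centered state $\tilde x$ is the state driven by $\tilde u$, and $L(u)\ge L(\tilde u)+\int\|\bar u_t\|^2\dd t$. Let $P^\star_t$ be the Riccati solution belonging to $Y_\star$. We have $\phi(\Sigma_1)\ge\langle P_1^\star,\Sigma_1\rangle-h(Y_\star)$, so \eqref{square} applied to $\tilde u$ shows that
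\[
\mathcal J(u)\ge\mathcal J(u^{Y_\star})+\mathbb E\!\int\!\big(\|\bar u_t\|^2+\|\tilde u_t+B_t^\top P_t^\star\tilde x_t\|^2\big)\dd t.
\]
Optimality and uniqueness follow.
\end{proof}

\begin{remark}
For $\phi_{\rm HS}$, put $D:=\Gamma_1-\Sigma_d$. Then $h(Y)=\frac12\|Y-D\|_\Fro^2-\frac12\|\Sigma_d\|_\Fro^2$ and $\mathcal D=\Spp$. Moreover $\nabla g(Y)=Y-D-\Sigma(Y)$, and the right side of \eqref{gap} is $\frac12\|\nabla g(Y)\|_\Fro^2$. Together with strong convexity, this gives
\begin{equation}\label{sandwich}
\|Y-Y_\star\|_\Fro^2\le2\Delta(Y)\le\|\nabla g(Y)\|_\Fro^2\quad\forall\,Y\succ0.
\end{equation}
\end{remark}

\section{Construction of Matrix-valued Mappings}\label{sec:maps}
Following \cite{CGP3,SH}, we use the variable $H_t:=\Sigma_t^{-1}-P_t$, where $\Sigma_t$ is the state covariance. The recursion passes through $P_0$, $H_0$, $H_1$ and $P_1$ in turn. Only the passage from $H_1$ to $P_1$ involves $\phi$.

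\subsection{Mappings $P_0\mapsto H_0\mapsto H_1$ and $P_1\mapsto P_0$}
We take these three mappings from \cite{SH}:
\begin{align*}
F_1(P_0)&:=\Sigma_0^{-1}-P_0,\\
F_2(H_0)&:=-(\Phi_{11}^\top-H_0\Phi_{12}^\top)^{-1}(\Phi_{21}^\top-H_0\Phi_{22}^\top),\\
F_4(P_1)&:=(P_1\Phi_{12}-\Phi_{22})^{-1}(\Phi_{21}-P_1\Phi_{11}).
\end{align*}
In suitable coordinates, both LFTs are plain inversions.

\begin{theorem}\label{thm:LFT}
For $P_0,P_1\in\Sn$, let $V:=C^{-1}(\Gamma_0-P_0)C^{-\top}$ and $Y:=P_1+\Gamma_1$. Then
\begin{align*}
F_2(F_1(P_0))&=\Gamma_1-(S^{-1}+V)^{-1},\\
F_4(P_1)&=\Gamma_0-CY^{-1}C^\top,
\end{align*}
and in each line the two sides have the same domain.
\end{theorem}
\begin{proof}
By \eqref{data} and \eqref{symp}, the two brackets in $F_2$ are $-(\Gamma_0+H_0)\Phi_{12}^\top$ and $C-(\Gamma_0+H_0)\Phi_{22}^\top$. Hence $F_2(H_0)=\Gamma_1-C^\top(\Gamma_0+H_0)^{-1}C$. Now substitute $\Gamma_0+F_1(P_0)=C(S^{-1}+V)C^\top$. The two brackets in $F_4$ are $Y\Phi_{12}$ and $C^\top-Y\Phi_{11}$, which gives the second line.
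\end{proof}

We will often use the following identities. If $Y,Z,T$ are invertible and $Z^{-1}=T^{-1}+Y^{-1}$, then
\begin{equation}\label{wood}
\begin{aligned}
Y-Z&=ZT^{-1}Y,\\
(Y-Z)^{-1}&=Y^{-1}+Y^{-1}TY^{-1}.
\end{aligned}
\end{equation}
The first is $Y-Z=Z(Z^{-1}-Y^{-1})Y$, and the second follows by inverting it.

\subsection{Mapping $H_1\mapsto P_1$}
At the terminal time we need a matrix $W\succ0$, playing the role of $\Sigma_1$, with $W^{-1}=H_1+P_1$ and $P_1\in\partial\phi(W)$. We obtain it by minimization.

\begin{theorem}\label{thm:F3}
Let $H_1\in\Sn$, and suppose $H_1+P\succ0$ for some $P$ with $\phi^*(P)<\infty$. Then
\begin{equation}\label{prox}
W:=\operatorname*{arg\,min}_{\Sigma\succ0}\ \phi(\Sigma)+\langle H_1,\Sigma\rangle-\log\det\Sigma
\end{equation}
exists and is unique, and $F_3(H_1):=W^{-1}-H_1$ belongs to $\partial\phi(W)$. In our three examples, $F_3$ is explicit.
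\begin{itemize}
\item[(i)] For $\phi_{\rm HS}$, every $H_1$ is allowed, and
\begin{equation}\label{F3HS}
F_3(H_1)=\psi(\Sigma_d-H_1)-\Sigma_d,
\end{equation}
where $\psi(M):=\frac12\big(M+(M^2+4I)^{\frac12}\big)$.
\item[(ii)] For $\phi_{\rm BW}$, we have $F_3(H_1)=\frac12\big(I-\Sigma_d^{\frac12}R\,\Sigma_d^{\frac12}\big)$, where
\begin{equation}\label{F3BW}
R=\Big(\Sigma_d^{-\frac12}\big(H_1+\tfrac12I\big)\Sigma_d^{-\frac12}+\tfrac1{16}I\Big)^{\frac12}-\tfrac14I.
\end{equation}
\item[(iii)] For $\phi_{\rm UB}$, we have
\[
F_3(H_1)=\Sigma_d^{-\frac12}\big(I-\Sigma_d^{\frac12}H_1\Sigma_d^{\frac12}\big)_+\Sigma_d^{-\frac12}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The objective in \eqref{prox} is proper, lower semicontinuous, strictly convex, and at least $\langle H_1+P,\Sigma\rangle-\log\det\Sigma-\phi^*(P)$. So it has a unique minimizer, characterized by $W^{-1}-H_1\in\partial\phi(W)$.

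For $\phi_{\rm HS}$, the conjugate is finite everywhere, and the condition reads $W-W^{-1}=\Sigma_d-H_1$. The map $\psi:\Sn\to\Spp$ is the inverse of $W\mapsto W-W^{-1}$, which proves (i).

For $\phi_{\rm BW}$, put $R:=(\Sigma_d^{1/2}W\Sigma_d^{1/2})^{-1/2}$. Then $\nabla\phi(W)=\frac12(I-\Sigma_d^{1/2}R\Sigma_d^{1/2})$ and $W^{-1}=\Sigma_d^{1/2}R^2\Sigma_d^{1/2}$. The condition becomes $R^2+\frac12R=\Sigma_d^{-1/2}(H_1+\frac12I)\Sigma_d^{-1/2}$. Completing the square and using $R\succ0$ proves (ii).

For (iii), a congruence reduces to $\Sigma_d=I$. The matrices $P_1=(I-H_1)_+\succeq0$ and $W=(H_1+P_1)^{-1}\preceq I$ satisfy $\langle P_1,I-W\rangle=0$. Hence $P_1\in\partial\phi_{\rm UB}(W)$.
\end{proof}

Formula \eqref{F3HS} is exactly the terminal update of \cite{SH}, found there as the stabilizing solution of an algebraic Riccati equation.

\section{Recursive Algorithm}\label{sec:alg}
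Let $F:=F_4\circ F_3\circ F_2\circ F_1$, and consider the recursion $P_0^{(k+1)}=F(P_0^{(k)})$. Put $V_k:=C^{-1}(\Gamma_0-P_0^{(k)})C^{-\top}$. By Theorems~\ref{thm:LFT} and \ref{thm:F3}, one step is
\begin{equation}\label{step}
\begin{gathered}
Z_k=(S^{-1}+V_k)^{-1},\qquad Y_{k+1}=Z_k+W_k^{-1},\\
V_{k+1}=Y_{k+1}^{-1},
\end{gathered}
\end{equation}
where $W_k\succ0$ is \eqref{prox} for $H_1=\Gamma_1-Z_k$. Since $Y_{k+1}-\Gamma_1\in\partial\phi(W_k)$, we have
\begin{equation}\label{subgrad}
W_k\in\partial h(Y_{k+1}).
\end{equation}
For $\phi_{\rm HS}$, this reads
\begin{equation}\label{stepHS}
Y_{k+1}-D=W_k=\psi(Z_k-D).
\end{equation}
In that case $W_k-W_k^{-1}=Z_k-\Gamma_1+\Sigma_d$, and therefore
\begin{equation}\label{cbound}
Z_k\preceq S\ \Longrightarrow\ W_k\preceq cI,\qquad c:=1+\|S+\Sigma_d\|.
\end{equation}

\subsection{Convergence}
We call an initial guess \emph{admissible} if it lies in
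\[
\mathcal P:=\{\Gamma_0-CY^{-1}C^\top\mid Y\in\mathcal D\},
\]
and then write $Y_0:=V_0^{-1}$. The guess $F_4(0)$ is admissible for every $\phi$. For $\phi_{\rm HS}$ we have $\mathcal P=\{P_0\prec\Gamma_0\}$, and the Frobenius projection onto its closure is
\[
\Pi(P_0):=\Gamma_0-(\Gamma_0-P_0)_+.
\]
Let $P_0^\star\in\mathcal P$ correspond to $Y_\star$. The rate is governed by the single number
\begin{equation}\label{defs}
s:=\big\|S^{\frac12}Y_\star^{-1}S^{\frac12}\big\|.
\end{equation}
The main tool is Lemma~\ref{lem:key} in the Appendix. It measures the progress of a step and the remaining suboptimality in the same inner product. That inner product changes from step to step, but it cancels when the two estimates are combined.

\begin{theorem}\label{thm:main}
Assume \textbf{A1}-\textbf{A4}.
\begin{itemize}
\item[(i)] $F$ maps $\mathcal P$ into itself, and its only fixed point there is $P_0^\star$. From every admissible guess, $P_0^{(k)}\to P_0^\star$, and
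\begin{equation}\label{rate}
\Delta(Y_{k+1})\le\frac{s}{s+4}\,\Delta(Y_k)\qquad\forall\,k\ge0.
\end{equation}
\item[(ii)] Along each such orbit, as $k\to\infty$,
\begin{equation}\label{asym}
\Delta(Y_{k+1})\le\bigg(\Big(\frac{s}{s+1}\Big)^{4}+o(1)\bigg)\Delta(Y_k).
\end{equation}
\item[(iii)] Fix any $(A_t,B_t,Q_t)$, take $\phi=\phi_{\rm HS}$, and let $\Sigma_0,\Sigma_d$ vary. For no $s>0$ can $(s/(s+1))^4$ in \eqref{asym} be decreased. The constant $4$ in \eqref{rate} cannot be increased.
\item[(iv)] For $\phi_{\rm HS}$, the map $F\circ\Pi$ is defined on all of $\Sn$ and has the unique fixed point $P_0^\star$. For every $P_0\in\Sn$ and $k\ge1$, with $c$ as in \eqref{cbound},
\[
\big\|(F\circ\Pi)^k(P_0)-P_0^\star\big\|_\Fro\le\sqrt n\,\|C\|^2c^5\Big(\frac{c}{c+4}\Big)^{\frac{k-1}2}.
\]
The projection is inactive after the first step.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Invariance and fixed point.} Let $Y_k\in\mathcal D$. Then $0\prec Z_k\prec Y_k$, so Theorem~\ref{thm:F3} applies with $P=Y_k-\Gamma_1$. By \eqref{step} and \eqref{subgrad}, $Y_{k+1}\in\mathcal D$. By \eqref{wood}, $(Y_k-Z_k)^{-1}=\Sigma(Y_k)$. Hence $Y_{k+1}=Y_k$ if and only if $\Sigma(Y_k)$ solves \eqref{prox}, that is, $Y_k-\Gamma_1\in\partial\phi(\Sigma(Y_k))$. This is equivalent to \eqref{trans}.

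\textbf{Global rate.} Write $\Delta_k:=\Delta(Y_k)$ and
\begin{gather*}
E:=V_{k+1}-V_k,\qquad K:=V_{k+1}-Y_\star^{-1},\\
T:=(S^{-1}-E)^{-1}.
\end{gather*}
Lemma~\ref{lem:key} shows that $T\succ0$. Applied with $U=Y_k$ and with $U=Y_\star$, it gives
\begin{align}
\Delta_k-\Delta_{k+1}&\ge\tr(TESE)+\tr(TEY_kE)\nonumber\\
&\qquad+\ell(I+EY_k),\label{progress}\\
\Delta_{k+1}&\le-\tr(TESK)-\tr(TKY_\star K)\nonumber\\
&\qquad-\ell(I+KY_\star).\label{remaining}
\end{align}
The bilinear form
\[
\tr(TESK)=\big\langle T^{\frac12}ES^{\frac12},\,T^{\frac12}KS^{\frac12}\big\rangle
\]
is an inner product in $(E,K)$. Let $a$ and $b$ be the corresponding norms of $E$ and $K$. Then \eqref{progress} gives $\Delta_k-\Delta_{k+1}\ge a^2$. By \eqref{defs}, $Y_\star\succeq S/s$. So \eqref{remaining} and the Cauchy-Schwarz inequality give
\[
\Delta_{k+1}\le ab-\frac{b^2}{s}\le\frac{s}{4}a^2\le\frac s4(\Delta_k-\Delta_{k+1}).
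\]
This is \eqref{rate}. Since $\ell(Y_\star^{-1}Y_k)\le\Delta_k\to0$, we get $Y_k\to Y_\star$, and (i) is proved.

\textbf{Asymptotic rate.} We now have $E,K\to0$ and $T\to S$. Therefore both $Y_k$ and $Y_\star$ dominate $(1-o(1))S/s$ and $(1-o(1))T/s$. The quantity $\tr(MENE)$ is nondecreasing in each of $M,N\succeq0$. Thus $\tr(TEY_kE)\ge(1-o(1))a^2/s$, and
\[
\ell(I+EY_k)=\big(\tfrac12+o(1)\big)\tr(Y_kEY_kE)\ge(1-o(1))\frac{a^2}{2s^2}.
\]
In the same way, $\ell(I+KY_\star)\ge(1-o(1))b^2/(2s^2)$. With $\beta:=1/s+1/(2s^2)$, the estimates \eqref{progress} and \eqref{remaining} become
\begin{align*}
\Delta_k-\Delta_{k+1}&\ge(1+\beta-o(1))\,a^2,\\
\Delta_{k+1}&\le ab-(\beta-o(1))\,b^2\le\frac{a^2}{4\beta-o(1)}.
\end{align*}
So $\Delta_k\ge(1+4\beta(1+\beta)-o(1))\Delta_{k+1}$. Since $1+4\beta(1+\beta)=(1+2\beta)^2=(1+1/s)^4$, this proves (ii).

\textbf{Sharpness.} Fix $s>0$ and $y\in(0,1)$, and put $\sigma:=(1+s)/y$. Choose $\Sigma_0$ so that $S=syI$, and choose $\Sigma_d=\Gamma_1+(\sigma-y)I\succ0$. Then $yI-D=\sigma I=\Sigma(yI)$. Hence $Y_\star=yI$, and \eqref{defs} has the prescribed value. By Lemma~\ref{lem:Jac}, the Jacobian of $Y_k\mapsto Y_{k+1}$ at $Y_\star$ is the identity times
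\[
\lambda=\frac{(s/y)^2}{1+\sigma^2}=\frac{s^2}{y^2+(1+s)^2}.
\]
This map is injective by \eqref{stepHS}, so an admissible orbit with $Y_0\ne Y_\star$ never hits $Y_\star$. As $g$ has a positive definite Hessian at $Y_\star$, such an orbit has $\Delta_{k+1}/\Delta_k\to\lambda^2$. Now $\lambda^2\to(s/(s+1))^4$ as $y\to0$, which proves the first claim of (iii). The second follows because $(s/(s+1))^4=1-4/s+O(s^{-2})$ exceeds $s/(s+\gamma)$ for large $s$ whenever $\gamma>4$.

\textbf{Arbitrary initial guess.} Start \eqref{step} from $\Pi(P_0)$. Then $V_0\succeq0$, so $Z_0$ exists and $0\prec Z_0\preceq S$. By \eqref{cbound}, $Y_1\succeq I/c$. Hence $F\circ\Pi$ maps $\Sn$ into $\mathcal P$, where $\Pi$ is the identity, and (i) shows that $P_0^\star$ is its only fixed point.

The same argument gives $Y_k\succeq I/c$ for all $k\ge1$. Applied at the fixed point, it gives $Y_\star\succeq I/c$ and $\Sigma(Y_\star)\preceq cI$. By \eqref{SigY} and \eqref{defs},
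\begin{equation}\label{ss}
s+s^2=\big\|S^{\frac12}\Sigma(Y_\star)S^{\frac12}\big\|,
\end{equation}
so $s\le c$. Next, $\nabla g(Y_1)=W_0-\Sigma(Y_1)$ is a difference of two positive definite matrices, each of norm at most $c+c^2\|S\|\le c^3$. Thus $\|\nabla g(Y_1)\|_\Fro\le\sqrt n\,c^3$. From \eqref{sandwich} and \eqref{rate},
\[
\|Y_k-Y_\star\|_\Fro\le\sqrt n\,c^3\Big(\frac c{c+4}\Big)^{\frac{k-1}2}.
\]
Since $P_0^{(k)}-P_0^\star=CY_k^{-1}(Y_k-Y_\star)Y_\star^{-1}C^\top$, this proves (iv).
\end{proof}

\begin{remark}
By the proof of Proposition~\ref{prop:Ric}, the optimal $x_1$ is $Y_\star^{-1}C^\top x_0$ plus independent Gaussian noise of covariance $Y_\star^{-1}$. So $s/(s+1)$ is the largest squared canonical correlation of $x_0$ and $x_1$. When $\phi$ enforces $\Sigma_1=\Sigma_d$, the recursion is the Gaussian Sinkhorn algorithm, for which sharp exponential rates are already known \cite{ADM}. Theorem~\ref{thm:main} covers every convex $\phi$. It also shows that, for large $s$, the worst-case asymptotic factor holds up to $O(s^{-2})$ from the first step on.
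\end{remark}

\begin{remark}
The number $s$ can be bounded from the data in the other two examples as well. For $\phi_{\rm UB}$, \eqref{ss} gives $s^2\le\|S\|\|\Sigma_d\|$. For $\phi_{\rm BW}$,
\[
s\le2\|S\|+\sqrt{\|S\|\|\Sigma_d\|}.
\]
To see this, put $M:=I-2P_1^\star$. The proof of Theorem~\ref{thm:F3}(ii) gives $M\Sigma(Y_\star)M=\Sigma_d$, so $\|MY_\star^{-1}S^{1/2}\|^2\le\|\Sigma_d\|$. Now insert $Y_\star^{-1}=(2\Gamma_1+I)^{-1}(2I+MY_\star^{-1})$ in \eqref{defs}.
\end{remark}

\subsection{Convergence without the projection}
We next take $\phi=\phi_{\rm HS}$ and study $F$ on all of $\Sn$, which is the setting of \cite[Thm.~4]{SH}. An orbit is \emph{infinite} if it never meets a singularity of either LFT. The outcome depends on
\[
\kappa:=\lambda_{\max}(\Sigma_d-\Gamma_1)=-\lambda_{\min}(D),
\]
which does not involve $\Sigma_0$.

\begin{theorem}\label{thm:raw}
Assume \textbf{A1}-\textbf{A3}, and let $\phi=\phi_{\rm HS}$.
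\begin{itemize}
\item[(i)] Almost every $P_0\in\Sn$ has an infinite orbit, and every infinite orbit converges. The limit is either $P_0^\star$ or an initial value for which \eqref{Ric} blows up in $(t_0,t_1]$.
\item[(ii)] If $\kappa\le0$, then $P_0^\star$ is the only fixed point of $F$ and the limit of every infinite orbit. If $\kappa>0$, then $F$ has another fixed point for some $\Sigma_0\succ0$.
\item[(iii)] If $\kappa<1$, or if $\kappa=1$ and $\det(S-I)\ne0$, then almost every orbit converges to $P_0^\star$. If $\kappa>1$, then for a nonempty open set of $\Sigma_0\succ0$, the map $F$ has a locally attracting fixed point other than $P_0^\star$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Infinite orbits.} By \eqref{step} and \eqref{stepHS}, $F$ is composed of affine bijections, two inversions, and $\psi$. Each factor is a diffeomorphism from an open set of full measure onto an open subset of $\Sn$. So $F$ is defined almost everywhere, and preimages of null sets under $F$ are null. Hence almost every orbit is infinite.

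\textbf{Boundedness.} Fix an infinite orbit. For $k\ge1$, we have $Y_{k+1}\succ Z_k$ and $Z_k^{-1}\succ Y_k^{-1}$, whence
\[
\nu(Y_{k+1})\le\nu(Z_k)\le\nu(Y_k).
\]
These integers are eventually all equal, and we consider only such $k$. Lemma~\ref{lem:inertia} then gives
\begin{equation}\label{pos}
Y_k\succ Z_k,\qquad T_k:=(Z_k^{-1}-V_{k+1})^{-1}\succ0.
\end{equation}
By \eqref{wood}, $V_k(Y_k+S)V_k=(Y_k-Z_k)^{-1}\succ0$. So $Y_k+S\succ0$, and $Z_k=S-S(S+Y_k)^{-1}S\prec S$. Now \eqref{stepHS} and \eqref{cbound} yield
\[
D\prec Y_{k+1}\preceq D+cI,\qquad Y_{k+1}\succeq Z_k+I/c.
\]
Compare the ordered eigenvalues in the last inequality, recalling that $Y_{k+1}$ and $Z_k$ have the same inertia. The positive eigenvalues of $Y_{k+1}$ are at least $1/c$, and the negative eigenvalues of $Z_k$ are at most $-1/c$. Therefore $V_{k+1}\preceq cI$ and $V_k=Z_k^{-1}-S^{-1}\succeq-cI-S^{-1}$. The sequence $(Y_k)$ thus stays in a compact set of invertible matrices.

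\textbf{Convergence.} Extend $\Sigma(\cdot)$ and $g$ to all invertible $Y\in\Sn$, using $\log|\det Y|$ in $f$. Then $g$ is real analytic, and still $\nabla g(Y)=Y-D-\Sigma(Y)$. From \eqref{stepHS} and $T_k^{-1}=S^{-1}+V_k-V_{k+1}$, we get
\begin{align*}
h(Y_k)-h(Y_{k+1})&=\tfrac12\|Y_k-Y_{k+1}\|_\Fro^2\\
&\quad+\tr\big(W_k(Y_k-Z_k)\big)-n,\\
\langle S,V_k-V_{k+1}\rangle&=\tr(ST_k^{-1})-n.
\end{align*}
By \eqref{wood}, $Y_k-Z_k=Z_kS^{-1}Y_k$ and $W_k^{-1}=Z_kT_k^{-1}Y_{k+1}$, so
\[
\frac{\det Y_k}{\det Y_{k+1}}=\det\big(W_k(Y_k-Z_k)\big)\det(ST_k^{-1}).
\]
These three identities combine to
\begin{multline}\label{descent}
g(Y_k)-g(Y_{k+1})=\tfrac12\|Y_k-Y_{k+1}\|_\Fro^2\\
+\ell\big(W_k(Y_k-Z_k)\big)+\ell(ST_k^{-1}).
\end{multline}
Both $\ell$ terms are nonnegative by \eqref{pos}, even when $Y_k$ is indefinite. Since $g(Y_k)$ is bounded, $Y_{k+1}-Y_k\to0$, and so $T_k\to S$. By \eqref{wood} again,
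\begin{align*}
\nabla g(Y_{k+1})&=W_k-\Sigma(Y_{k+1})=V_{k+1}(T_k-S)V_{k+1}\\
&=V_{k+1}T_k(V_{k+1}-V_k)SV_{k+1}.
\end{align*}
Thus $\|\nabla g(Y_{k+1})\|_\Fro=O(\|Y_{k+1}-Y_k\|_\Fro)$.

We now use a consequence of the {\L}ojasiewicz inequality \cite[Thm.~2.9]{ABS}. Let a sequence lie in a compact subset of an open set on which $g$ is real analytic. Suppose that each step decreases $g$ by at least a fixed positive multiple of the squared step length, and that the gradient at the new point is at most a fixed multiple of the step length. Then the sequence converges to a critical point of $g$.

We have checked these hypotheses. So $Y_k$ converges to an invertible $\bar Y$ with
\begin{equation}\label{crit}
\bar\Sigma:=\bar Y-D=\Sigma(\bar Y)\succeq0,
\end{equation}
where the sign comes from $\bar\Sigma=\lim W_k$. If $\bar Y\succ0$, then $\bar Y=Y_\star$. Otherwise the limit of $P_0^{(k)}$ violates $P_0\prec\Gamma_0$, and Proposition~\ref{prop:Ric} gives blow-up. This proves (i).

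\textbf{Below the thresholds.} If $\kappa\le0$, then $D\succeq0$, and \eqref{stepHS} gives $Y_1\succ0$ whenever the first step is defined. So $F$ takes values in $\mathcal P$, and Theorem~\ref{thm:main}(i) gives the first half of (ii).

Now let $\kappa\le1$, and let $\bar Y\ne Y_\star$ satisfy \eqref{crit}. There are a unit vector $e$ and $\omega>0$ with $\bar Ye=-\omega e$. Since $\bar Y\succeq D\succeq-\kappa I$, we have $\omega\le\kappa\le1$. Put $\sigma:=e^\top\bar\Sigma e\ge0$ and $N:=\bar Y^{-1}S\bar Y^{-1}=\bar\Sigma-\bar Y^{-1}$. The operators $I+\bar\Sigma\otimes\bar\Sigma$ and $N\otimes N$ are self-adjoint and positive definite on $\Sn$. So the largest eigenvalue of the Jacobian \eqref{Jac} is at least their generalized Rayleigh quotient at $ee^\top$, namely
\[
\frac{(e^\top Ne)^2}{1+\sigma^2}=\frac{(\sigma+1/\omega)^2}{1+\sigma^2}.
\]
This exceeds $1$ unless $\omega=1$ and $\sigma=0$. In that case $\kappa=1$ and $0=\bar\Sigma e=-\bar Y^{-1}(\bar Y+S)e$. This gives $Se=e$, which is excluded.

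The local diffeomorphism $\Theta$ of Lemma~\ref{lem:Jac} therefore has an expanding direction at $\bar Y$. By the center-stable manifold theorem \cite[Thm.~III.7]{Shub}, the points whose $\Theta$-orbits stay in a small open neighborhood of $\bar Y$ lie in an embedded disc of positive codimension, which is a null set. We take this neighborhood inside the set $\mathcal O$ of Lemma~\ref{lem:Jac}, and conclude as in \cite{PP}. Countably many such neighborhoods cover all solutions $\bar Y\ne Y_\star$ of \eqref{crit}. An orbit converging to one of these solutions eventually stays in one of the neighborhoods, so some iterate lies in one of countably many null sets. Since preimages of null sets are null, the first half of (iii) follows from (i).

\textbf{Above the thresholds.} Let $\kappa>0$. Work in an orthonormal basis in which $D=\operatorname{diag}(d_i)$ with $d_1=-\kappa$. For $0<\varepsilon<\kappa$, define $\bar Y:=\operatorname{diag}(y_i)$ by
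\[
y_1:=-\kappa+\varepsilon<0,\qquad y_i:=\psi\big(d_i+\tfrac12\big)>0\quad(i\ge2).
\]
Then $\bar Y-D\succ0$, and
\[
N:=\bar Y-D-\bar Y^{-1}=\operatorname{diag}\Big(\varepsilon+\frac1{\kappa-\varepsilon},\frac12,\dots,\frac12\Big)\succ0.
\]
Choose $\Sigma_0$ so that $S=\bar YN\bar Y$. Then \eqref{crit} holds with $\bar\Sigma\succ0$, and by Lemma~\ref{lem:Jac}, $\bar Y\ne Y_\star$ is a fixed point. This completes (ii).

If $\kappa>1$ and $\varepsilon$ is small, then $\|N\|<1$. The Jacobian \eqref{Jac} has norm at most $\|N\|^2<1$, so the fixed point is attracting. By the implicit function theorem it persists, and remains attracting, under small changes of $\Sigma_0$. This completes (iii).
\end{proof}

\subsection{Overall algorithm}
Algorithm~\ref{alg} is stated for costs that are finite on $\Spp$, such as \eqref{HS} and \eqref{BW}. For these two, an iteration consists of a fixed number of $n\times n$ products, inversions and square roots. By \eqref{rate}, $\lceil(1+s/4)\log(1/\epsilon)\rceil$ iterations reduce $\Delta$ by the factor $\epsilon$.

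\begin{algorithm}[t]
\caption{Covariance steering with a convex terminal cost}\label{alg}
\begin{algorithmic}[1]
\Require Data satisfying \textbf{A1}-\textbf{A4} with $\phi$ finite on $\Spp$, tolerance $\texttt{tol}>0$
\State Compute $\Phi$ and the matrices \eqref{data}
\State $P_0\gets F_4(0)$ \Comment{for $\phi_{\rm HS}$, $\Pi$ of any guess also works}
\Repeat
\State $H_1\gets F_2(F_1(P_0))$
\State $P_1\gets F_3(H_1)$ \Comment{Theorem~\ref{thm:F3}}
\State $P_0\gets F_4(P_1)$
\State $W\gets(H_1+P_1)^{-1}$, \ $\Sigma_1\gets\Sigma(P_1+\Gamma_1)$
\State $\texttt{err}\gets\phi(\Sigma_1)-\phi(W)-\langle P_1,\Sigma_1-W\rangle$
\Until{$\texttt{err}\le\texttt{tol}$}
\State Integrate \eqref{Ric} backward from $P_1$
\State \Return the gain $-B_t^\top P_t$, $t\in[t_0,t_1]$
\end{algorithmic}
\end{algorithm}

By Proposition~\ref{prop:Ric}, every iterate defines a controller on the whole horizon. Since $P_1\in\partial\phi(W)$, the quantity \texttt{err} equals the right side of \eqref{gap}. The returned controller is therefore within \texttt{tol} of the optimal cost. The loop terminates because $P_1$ converges, both $W$ and $\Sigma_1$ tend to $\Sigma(Y_\star)$, and $\phi$ is continuous there.

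\section{Numerical Examples}\label{sec:ex}
Both examples have $[t_0,t_1]=[0,1]$ and $Q_t=0$, and can be checked by hand.

\subsection{Noisy single integrator}\label{sec:single}
Let $\dd x_t=u_t\dd t+\dd w_t$. Then $C=\Gamma_0=\Gamma_1=1$, $S=\Sigma_0$, and $F_2(x)=F_4(x)=x/(1+x)$. Take $\phi_{\rm HS}$ with $\Sigma_0=30$ and $\Sigma_d=7$, so that $\kappa=6$. Equation \eqref{crit} becomes
\[
y^3+6y^2-y-30=(y-2)(y+3)(y+5)=0.
\]
All three roots give fixed points of $F$, with the following intermediate values and slopes:
\[
\begin{array}{c|cccc|c}
y&P_0&H_0&H_1&P_1&F'(P_0)\\\hline
2&1/2&-7/15&-7/8&1&45/52\\
-3&4/3&-13/10&13/3&-4&10/9\\
-5&6/5&-7/6&7&-6&18/25
\end{array}
\]
On $(-30,-3]$, the step $y\mapsto-6+\psi(6+30y/(30+y))$ is continuous and increasing. Its only fixed points there are $-5$ and $-3$, and its slope at $-5$ is less than $1$. So every orbit in $(-30,-3)$ tends to $-5$.

Equivalently, every $P_0\in(31/30,4/3)$ converges to $6/5$. The corresponding solution $P_t=(5/6-t)^{-1}$ of \eqref{Ric} blows up at $t=5/6$. Both assertions of \cite[Thm.~4]{SH} thus fail for these data, and a random initial guess can produce no controller with positive probability.

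In contrast, $F\circ\Pi$ converges to $P_0^\star=1/2$ from every real number. Here $s=15$, so \eqref{rate} guarantees the factor $15/19\approx0.789$ per step. The true limiting factor is $(45/52)^2\approx0.749$.

For $\phi_{\rm BW}$, take $\Sigma_0=1$ and $\Sigma_d=24$. Starting at $P_0=-1$ gives $H_0=2$ and $H_1=2/3$. Then $R=1/12$ in \eqref{F3BW}, so $P_1=-1/2$ and $F_4(P_1)=-1$. Hence $P_0^\star=-1$ and $s=2$, and from every admissible guess each step divides $\Delta$ by at least $3$.

\subsection{Noisy double integrator}
Let $A_t=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and $B_t=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$. When $Q_t=0$, the minimum cost description in Proposition~\ref{prop:Ric} identifies $\Gamma_1$ with the inverse reachability Gramian:
\[
\Gamma_1=\begin{bmatrix}12&-6\\-6&4\end{bmatrix},\qquad\lambda_{\min}(\Gamma_1)=8-2\sqrt{13}.
\]
Take $\phi_{\rm HS}$ with $\Sigma_d=\alpha I$. By Theorem~\ref{thm:raw}, the fixed point of $F$ is unique for every $\Sigma_0$ exactly when $\alpha\le8-2\sqrt{13}\approx0.789$. Almost every orbit converges to the optimum for almost every $\Sigma_0$ exactly when $\alpha\le9-2\sqrt{13}\approx1.789$. So the unprojected recursion can already fail for $\Sigma_d=2I$.

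\section{Concluding Remarks}\label{sec:end}
The recursion of \cite{SH} decreases a convex dual function as long as its iterates correspond to Riccati solutions that exist on the whole horizon. This allowed us to extend it to general convex terminal costs and to prove a global linear rate with the optimal constant. For the Hilbert-Schmidt cost, infinite orbits outside this region still converge, but possibly to a point that defines no controller. One projection rules this out.

The Fisher-Rao cost, also proposed in \cite{SH}, is not convex in the covariance and is not covered here. Our arguments also use that noise and input share a channel, through \eqref{SigY}. Finally, Theorem~\ref{thm:raw}(iii) does not decide the borderline case in which $\kappa=1$ and $S$ has the eigenvalue $1$.

\appendix[Auxiliary Lemmas]
Lemma~\ref{lem:key} holds for every $\phi$ satisfying \textbf{A4}. Lemma~\ref{lem:inertia} is a standard matrix fact, and Lemma~\ref{lem:Jac} concerns $\phi_{\rm HS}$.

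\begin{lemma}[One-step inequality]\label{lem:key}
Let $Y_k\in\mathcal D$ and $E:=V_{k+1}-V_k$. Then $S^{-1}-E\succ0$. Denote its inverse by $T$. For every $U\in\mathcal D$, with $K:=V_{k+1}-U^{-1}$,
\begin{multline*}
g(U)-g(Y_{k+1})\\
\ge\tr(TESK)+\tr(TKUK)+\ell(I+KU).
\end{multline*}
\end{lemma}
\begin{proof}
Abbreviate $Y:=Y_{k+1}$ and $V:=V_{k+1}$, and note that $I+KU=VU$. Since $Y\succ Z_k\succ0$, we have $S^{-1}-E=Z_k^{-1}-V\succ0$. By \eqref{wood}, $W_k=(Y-Z_k)^{-1}=V+VTV$. Hence \eqref{subgrad} gives
\begin{align*}
h(U)-h(Y)&\ge\langle V+VTV,U-Y\rangle\\
&=\tr(VU)-n+\langle T,VUV-V\rangle.
\end{align*}
Expanding $KUK$ shows that $VUV-V=KUK+K$. Also,
\[
f(U)-f(Y)=-\langle S,K\rangle-\log\det(VU).
\]
Adding the two displays, we obtain
\[
g(U)-g(Y)\ge\langle T-S,K\rangle+\tr(TKUK)+\ell(VU).
\]
It remains to note that $T-S=T(S^{-1}-T^{-1})S=TES$.
\end{proof}

\begin{lemma}[Inversion at equal inertia]\label{lem:inertia}
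If $M,N\in\Sn$ are invertible, $M\succ N$ and $\nu(M)=\nu(N)$, then $N^{-1}\succ M^{-1}$.
\end{lemma}
\begin{proof}
Each ordered eigenvalue of $M_\tau:=N+\tau(M-N)$ is increasing in $\tau\in[0,1]$ and has the same sign at both ends. So $M_\tau$ is invertible throughout, and $\frac{\dd}{\dd\tau}M_\tau^{-1}=-M_\tau^{-1}(M-N)M_\tau^{-1}\prec0$.
\end{proof}

\begin{lemma}[Linearization]\label{lem:Jac}
Let $\phi=\phi_{\rm HS}$, let an invertible $\bar Y\in\Sn$ satisfy \eqref{crit}, and put $N:=\bar Y^{-1}S\bar Y^{-1}$. There are an open neighborhood $\mathcal O$ of $\bar Y$ and a smooth local diffeomorphism $\Theta$ fixing $\bar Y$, such that $Y_{k+1}=\Theta(Y_k)$ whenever two consecutive iterates lie in $\mathcal O$. Its Jacobian is
\begin{equation}\label{Jac}
\mathrm D\Theta(\bar Y)=(I+\bar\Sigma\otimes\bar\Sigma)^{-1}(N\otimes N).
\end{equation}
If $\bar\Sigma\succ0$, then the step $Y_k\mapsto Y_{k+1}$ is defined near $\bar Y$, fixes $\bar Y$, and agrees with $\Theta$ near $\bar Y$.
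\end{lemma}
\begin{proof}
For $Y,Y'$ near $\bar Y$, with inverses $V,V'$, define
\[
\Psi(Y,Y'):=Y'-D-V'-V'(S^{-1}+V-V')^{-1}V'.
\]
This map is smooth, and $\Psi(\bar Y,\bar Y)=0$. By \eqref{wood} and \eqref{stepHS}, consecutive iterates near $\bar Y$ satisfy $\Psi(Y_k,Y_{k+1})=0$. At $(\bar Y,\bar Y)$, with $\bar V:=\bar Y^{-1}$,
\begin{align*}
\dd\Psi&=\dd Y'-(I+\bar VS)\,\dd V'\,(I+S\bar V)+\bar VS\,\dd V\,S\bar V\\
&=\dd Y'+\bar\Sigma\,\dd Y'\,\bar\Sigma-N\,\dd Y\,N.
\end{align*}
The operators $I+\bar\Sigma\otimes\bar\Sigma$ and $N\otimes N$ are positive definite. So the implicit function theorem provides $\Theta$, $\mathcal O$ and \eqref{Jac}.

If $\bar\Sigma\succ0$, then $S^{-1}+\bar V=S^{-1}\bar Y\bar\Sigma$ has an inverse $\bar Z$, and \eqref{wood} gives $\bar Y-\bar Z=\bar\Sigma^{-1}$. Hence $\bar\Sigma-\bar\Sigma^{-1}=\bar Z-D$, that is, $\bar Y=D+\psi(\bar Z-D)$. Thus $\bar Y$ is a fixed point. The step is continuous there, so it agrees with $\Theta$ nearby.
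\end{proof}

\begin{thebibliography}{99}

\bibitem{SH}
T.~Sial and A.~Halder, ``Fixed horizon linear quadratic covariance steering in continuous time with Hilbert-Schmidt terminal cost,'' arXiv:2510.21944, 2025.

\bibitem{CGP1}
Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5, pp.~1158--1169, 2016.

\bibitem{CGP3}
Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, Part III,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~9, pp.~3112--3118, 2018.

\bibitem{HW}
A.~Halder and E.~D. Wendel, ``Finite horizon linear quadratic Gaussian density regulator with Wasserstein terminal cost,'' in \emph{Proc. American Control Conference}, 2016, pp.~7249--7254.

\bibitem{BB}
I.~M. Balci and E.~Bakolas, ``Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost,'' arXiv:2205.10740, 2022.

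\bibitem{Janati}
H.~Janati, B.~Muzellec, G.~Peyr\'e, and M.~Cuturi, ``Entropic optimal transport between unbalanced Gaussian measures has a closed form,'' arXiv:2006.02572, 2020.

\bibitem{ADM}
O.~D. Akyildiz, P.~Del Moral, and J.~M\'iguez, ``Gaussian entropic optimal transport: Schr\"odinger bridges and the Sinkhorn algorithm,'' arXiv:2412.18432, 2024.

\bibitem{CPSV}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard, ``Scaling algorithms for unbalanced optimal transport problems,'' \emph{Math. Comp.}, vol.~87, no.~314, pp.~2563--2609, 2018.

\bibitem{CDV}
L.~Chizat, A.~Delalande, and T.~Va\v{s}kevi\v{c}ius, ``Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings,'' arXiv preprint, 2024.

\bibitem{CGPT}
Y.~Chen, T.~T. Georgiou, M.~Pavon, and A.~Tannenbaum, ``Relaxed Schr\"odinger bridges and robust network routing,'' arXiv:1801.07852, 2018.

\bibitem{GZZ}
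J.~Garg, X.~Zhang, and Q.~Zhou, ``Soft-constrained Schr\"odinger bridge: a stochastic control approach,'' arXiv:2403.01717, 2024.

\bibitem{MTX}
J.~Ma, Y.~Tan, and R.~Xu, ``Schr\"odinger bridge for generative AI: Soft-constrained formulation and convergence analysis,'' arXiv:2510.11829, 2025.

\bibitem{JXZ}
Y.~Jiang, R.~Xu, and L.~Zhang, ``Schr\"odinger bridge with transport relaxation,'' arXiv:2602.08118, 2026.

\bibitem{LT}
F.~Liu and P.~Tsiotras, ``Optimal covariance steering for continuous-time linear stochastic systems with multiplicative noise,'' arXiv:2206.11735, 2022.

\bibitem{ABS}
H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods,'' \emph{Math. Program.}, vol.~137, pp.~91--129, 2013.

\bibitem{Shub}
M.~Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.

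\bibitem{PP}
I.~Panageas and G.~Piliouras, ``Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2017.

\end{thebibliography}

\end{document}
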